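# Exact worst-case exponents of the Bregman Euler–Lagrange system with power-law parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case convergence exponent of the unified Euler–Lagrange system of Toyoda, Nishioka, and Tanaka for the damping $C/t$, the scaling $\mathrm e^{\alpha(t)}=\lambda t^{-m}$ $(C,\lambda,m>0)$, and $\eta=2\alpha$. For a symmetric Bregman divergence, the exponent is known to be $\min\{2,2C/3\}$. Here the divergence is generated by any $C^3$ function whose Hessian eigenvalues lie in an interval $[\mu,K\mu]$. The objective function is convex and differentiable with a unique minimizer, and the finite dimension and the initial data are arbitrary. With $a=(\sqrt K-1)/(\sqrt K+1)$, the exponent is exactly

$$\min\left\{2,\ \frac{2C}{3},\ \frac{2(C-ma)}{3-a},\ \frac{2(C-ma)}{1-a}\right\}.$$

Thus, for the usual scaling $m=1$ and $C<3$, an arbitrarily small asymmetry can destroy the rate $t^{-2C/3}$. If $C<ma$, a trajectory can escape to infinity on a smooth strongly convex objective function although the damping is positive. For $C\le3$ and $K>1$, the Euclidean exponent is restored if and only if $m\le C/3$. The new lower bounds hold at all large times along single trajectories, which are built by passing energy among planar oscillators.

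## 1. Introduction

Accelerated gradient methods are often studied through the ordinary differential equation (ODE)

$$\ddot x(t)+\frac Ct\dot x(t)+\nabla f(x(t))=0. \tag{1}$$

For a convex function $f$, the objective error is $\mathcal O(t^{-2})$ if $C\ge3$ [1] and $\mathcal O(t^{-2C/3})$ if $C\le3$ [2]. Neither exponent can be increased [3]. Non-Euclidean versions of this ODE are obtained by measuring the kinetic energy with a Bregman divergence [4, 5].

Toyoda, Nishioka, and Tanaka [6] placed these models in one Euler–Lagrange system and gave two Lyapunov functions. The first allows a general Bregman divergence. For $1<C\le3$, it yields $\mathcal O(t^{-(C-1)})$ under the ideal scaling of [5]. The second requires a symmetric divergence and yields the faster rate $\mathcal O(t^{-2C/3})$. However, only quadratic functions generate symmetric Bregman divergences [7], and for them the system is Eq. (1) in linear coordinates. This leaves open whether the gap between $C-1$ and $2C/3$ comes from the proof or from the dynamics.

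This paper shows that it comes from the dynamics. The main contributions, under Assumption 1 and the power-law parameters (3) below, are as follows.

1. An upper bound is derived in terms of a number $a\in[0,1)$ that measures the asymmetry of the divergence. For the scaling $\mathrm e^{\alpha(t)}\propto1/t$ used in [6] and $a\le C\le3$, the exponent is $2(C-a)/(3-a)$.
2. Finite-dimensional examples show that the upper bound has the best possible exponent. Whenever this exponent is below the Euclidean one, the examples have a $C^\infty$ generator and a strongly convex objective function with a Lipschitz gradient. For weak damping, they diverge.
3. The parameter $\alpha(t)$, which does not affect the ODE in the symmetric case, is shown to decide whether asymmetry is harmful. For $C\le3$, the choice $\mathrm e^{\alpha(t)}\propto t^{-C/3}$ gives every exponent below $2C/3$ without symmetry.

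Table 1 lists the exponents.

**Table 1.** Exponents $r$ of the rates $t^{-r}$ for $\mathrm e^{\alpha(t)}=\lambda t^{-m}$. The last three rows are exact worst-case values under Assumption 1.

| Source | Divergence | Parameters | Exponent |
|---|---|---|---|
| [1, 2, 3, 6] | symmetric | any $m,\lambda$ | $\min\{2,2C/3\}$ |
| [5, 6] | general | $m=1$, $\lambda=C-1>0$ | at least $\min\{2,C-1\}$ |
| Corollary 1 | asymmetry $\le a$ | $C\ge3m$ | $\min\{2,2C/3\}$ |
| Corollary 1 | asymmetry $\le a$ | $ma\le C\le3m$ | $\min\{2,\,2(C-ma)/(3-a)\}$ |
| Corollary 1 | asymmetry $\le a$ | $C<ma$ | $-2(ma-C)/(1-a)$ |

Several ingredients have precedents. The upper bounds adapt the energy arguments of [2, 3, 6], and the asymmetry is a reparametrization of the symmetry coefficient of [8]. Sums of planar spirals recently gave sharp lower bounds for Euclidean momentum methods with constant parameters [9, 10]. In particular, [10] uses different frequencies to prevent a curve from returning close to itself. Switching between families of periodic orbits to gain energy is the mechanism of Fermi acceleration in [11]. The construction below combines these two ideas, with energy shares that vary in time, but does not use the results of [9, 10, 11].

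## 2. Preliminaries and Notations

- The Euclidean norm is $|\cdot|$, and $\mathbb R^2$ is identified with $\mathbb C$. The letter $c$ denotes positive constants that are independent of $t$ and may change from line to line.

- The Bregman divergence is $\mathcal D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$. Its *asymmetry* is
$$a(h)=\sup_{x\ne y}\frac{|\mathcal D_h(y,x)-\mathcal D_h(x,y)|}{\mathcal D_h(y,x)+\mathcal D_h(x,y)}.$$
The symmetry coefficient of [8] equals $(1-a(h))/(1+a(h))$.

- If $\mu I\preceq\nabla^2h\preceq K\mu I$ with $\mu>0$, then
$$a(h)\le a_K:=\frac{\sqrt K-1}{\sqrt K+1}. \tag{2}$$
Indeed, the second derivative $H(s)$ of $s\mapsto h(x+s(y-x))$ lies in $[H_0,KH_0]$, where $H_0=\mu|y-x|^2$. The two divergences are $\int_0^1(1-s)H\,\mathrm ds$ and $\int_0^1sH\,\mathrm ds$, and
$$\int_0^1(1-a_K-2s)H\,\mathrm ds\le\frac{H_0}{4}\left[K(1-a_K)^2-(1+a_K)^2\right]=0.$$

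- The Lagrangian of [6] is $\mathrm e^{\delta(t)}\bigl(\mathrm e^{\eta(t)}\mathcal D_h(x+\mathrm e^{-\alpha(t)}v,x)-f(x)\bigr)$. Throughout this paper,
$$\dot\delta(t)=\frac Ct,\qquad\eta(t)=2\alpha(t),\qquad\chi(t):=\mathrm e^{\alpha(t)}=\lambda t^{-m},\qquad C,\lambda,m>0. \tag{3}$$
By [6, Theorem 1], the Euler–Lagrange equation is the state equation
$$\dot x=\chi(z-x),\qquad\frac{\mathrm d}{\mathrm dt}\nabla h(z)=-\kappa[\nabla h(z)-\nabla h(x)]-\frac{\nabla f(x)}{\chi},\qquad\kappa=\frac{C-m}{t}-\chi. \tag{4}$$
For $h=|\cdot|^2/2$, it reduces to Eq. (1) for all $\lambda$ and $m$. Subsection 4.4 of [6] takes $m=1$ and $\lambda=2C/3$.

- The symbol $\mathcal S$ denotes the algebra of smooth functions $u(t)$, defined for large $t$, such that $(t\,\mathrm d/\mathrm dt)^lu$ is bounded for every $l\ge0$. For a positive function $B$, the notation $u\in B\mathcal S$ means $u/B\in\mathcal S$. If $t\dot B/B\in\mathcal S$, differentiation maps $B\mathcal S$ into $t^{-1}B\mathcal S$.

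## 3. Upper Bounds using Asymmetry of Bregman Divergence

This section bounds the objective error under the following assumption.

**Assumption 1.**

- $h\in C^3(\mathbb R^n)$, and $\mu I\preceq\nabla^2h\preceq K\mu I$ for some $\mu>0$ and $K\ge1$.
- $f:\mathbb R^n\to\mathbb R$ is convex and differentiable and has a unique minimizer $x^*$.
- $(x,z)$ is a $C^1$ solution of Eq. (4) on an interval $[t_0,+\infty)$ with $t_0>0$.

For $0\le a<1$, define

$$R(a)=\min\left\{2,\ \frac{2C}{3},\ \frac{2(C-ma)}{3-a},\ \frac{2(C-ma)}{1-a}\right\}.$$

The cases in Table 1 follow from the identities

$$\frac{2(C-ma)}{3-a}=\frac{2C}{3}+\frac{2a(C-3m)}{3(3-a)}=2m+\frac{2(C-3m)}{3-a}. \tag{5}$$

### 3.1. Energy Identities

Let $p=\nabla h(z)-\nabla h(x)$, and define

$$E=f(x)-f(x^*)+\chi^2\mathcal D_h(x,z),\qquad S=\chi^2\langle p,z-x\rangle,\qquad G=\chi\langle p,x-x^*\rangle.$$

Since $\langle p,z-x\rangle=\mathcal D_h(x,z)+\mathcal D_h(z,x)$, one can write

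$$\chi^2\mathcal D_h(x,z)=\frac{1-\hat a(t)}{2}S,\qquad|\hat a(t)|\le a(h),$$

with $\hat a=0$ when $z=x$.

**Lemma 1.** Under Assumption 1,

$$t\dot E=-(C-m\hat a)S,\qquad\dot G=S-\langle\nabla f(x),x-x^*\rangle-\frac CtG+J, \tag{6}$$

where $J=\chi^2\langle p-\nabla^2h(x)(z-x),\,x-x^*\rangle$.

*Proof.* Eq. (4) gives

$$\frac{\mathrm d}{\mathrm dt}\mathcal D_h(x,z)=-\langle p,\dot x\rangle+\Bigl\langle\frac{\mathrm d}{\mathrm dt}\nabla h(z),z-x\Bigr\rangle=-\frac{C-m}{t}\langle p,z-x\rangle-\frac{\langle\nabla f(x),z-x\rangle}{\chi}. \tag{7}$$

The gradient terms cancel in $\dot E$. Hence $t\dot E=-(C-m)S-2m\chi^2\mathcal D_h(x,z)$, which is the first identity. The second follows from $\dot\chi=-m\chi/t$ and

$$\dot p=-\frac{C-m}{t}p+\chi\left[p-\nabla^2h(x)(z-x)\right]-\frac{\nabla f(x)}{\chi}.\qquad\square$$

**Remark 1.** The effective damping in Eq. (6) is $(C-m\hat a)/t$. If $E$ and $S$ have the order $t^{-r}$, then $|z-x|$ has the order $t^{m-r/2}$. For $r<2m$, the two arguments of the divergence therefore move apart. This is why $\hat a$ need not tend to zero even when $x(t)$ converges.

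### 3.2. Lyapunov Function

**Theorem 1.** Let Assumption 1 hold, let $a(h)\le a<1$, and put $\bar m=\min\{1,m\}$. Then

$$f(x(t))-f(x^*)=\mathcal O(t^{-r})$$

for every $r<R(a)$. If $R(a)<2\bar m$, this also holds for $r=R(a)$.

*Proof.* It suffices to bound $E$. First suppose $C\le ma$. Then

$$t\dot E=\frac{2(m\hat a-C)}{1-\hat a}\chi^2\mathcal D_h(x,z)\le\frac{2(ma-C)}{1-a}E=-R(a)E,$$

and integration proves the claim.

Next suppose $C>ma$, so that $R(a)>0$. The energy $E$ is nonincreasing, which settles $r\le0$. A convex function on $\mathbb R^n$ with a unique minimizer has bounded sublevel sets, so $x$ is bounded. The Hessian bounds give

$$\mu|\dot x|^2\le S\le cE,\qquad|G|\le c\sqrt S,\qquad|J|\le c\chi\sqrt S. \tag{8}$$

For $0<r<2$, consider $V=t^r(E+rG/t)$. Since $r|G|/t\le E/2+ct^{-2}$, there is a constant $c_0$ such that

$$t^rE<Y:=2V+c_0.$$

Lemma 1 and the convexity of $f$ give

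$$t^{1-r}\dot V\le-B_r(t)S+rJ+\frac{r(r-1-C)}{t}G,\qquad B_r(t)=C-\frac{3r}{2}-\hat a(t)\Bigl(m-\frac r2\Bigr). \tag{9}$$

*The case $r<2\bar m$ and $r\le R(a)$.* Here $B_r\ge C-ma-r(3-a)/2\ge0$. By Eqs. (8) and (9),

$$\dot Y\le c\,t^{r/2-\bar m-1}\sqrt Y.$$

The power of $t$ is integrable. Hence $Y$ is bounded and $E=\mathcal O(t^{-r})$. This applies to all small $r>0$, so $E\to0$ and $x(t)\to x^*$.

*The case $2\bar m\le r<R(a)$.* This case requires $m<1$ and $C>3m$. Along the trajectory,

$$|p-\nabla^2h(x)(z-x)|\le c|z-x|^2.$$

This follows from Taylor's formula when $|z-x|\le1$ and from the Hessian bound otherwise. Thus $|J|\le c|x-x^*|S=o(1)S$.

Suppose that $r'\in(0,2)$ satisfies $\liminf_{t\to\infty}B_{r'}(t)>0$. Then, for some $\varepsilon>0$ and all large $t$, the right side of Eq. (9) with $r'$ in place of $r$ is at most

$$-\varepsilon S+c\sqrt S/t\le ct^{-2}.$$

The corresponding $V$ is bounded above, and so $E=\mathcal O(t^{-r'})$.

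Because $B_{2m}=C-3m>0$, this argument applies to some $r'$ slightly larger than $2m$. It follows that $|z-x|^2\le cE/\chi^2\to0$. The continuity of $\nabla^2h$ at $x^*$ now gives $\hat a(t)\to0$. Therefore $B_r(t)\to C-3r/2>0$, and the same argument applies to $r'=r$. $\square$

### 3.3. Case of Scaling $\mathrm e^{\alpha(t)}=\lambda/t$

The constant in Theorem 1 depends on the instance. For $m=1$, one value of $\lambda$ admits a nonincreasing Lyapunov function and hence an explicit constant.

**Theorem 2.** Let Assumption 1 hold with $a(h)\le a<1$ and $a\le C\le3$. Set

$$m=1,\qquad R=\frac{2(C-a)}{3-a},\qquad\lambda=C+1-R,\qquad\vartheta=\frac R\lambda.$$

Then $0\le\vartheta\le1$, and

$$V(t)=t^R\Bigl(f(x)-f(x^*)+\chi^2\bigl[\vartheta\mathcal D_h(x^*,z)+(1-\vartheta)\mathcal D_h(x,z)\bigr]\Bigr)$$

is nonincreasing. In particular, $f(x(t))-f(x^*)\le V(t_0)t^{-R}$.

*Proof.* The parameters satisfy $0\le R\le2$, $\kappa=(R-2)/t$, and

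$$\lambda-R=\frac{(3-C)(1+a)}{3-a}\ge0,\qquad R+1-C=\frac{(3-C)(1-a)}{3-a}.$$

Eq. (4) and the three-point identity give

$$\frac{\mathrm d}{\mathrm dt}\mathcal D_h(x^*,z)=\kappa\bigl[\mathcal D_h(x^*,x)-\mathcal D_h(x^*,z)-\mathcal D_h(z,x)\bigr]+\frac{\langle\nabla f(x),x^*-z\rangle}{\chi}.$$

On combining this with Eq. (7), the terms in $\mathcal D_h(x^*,z)$ cancel, and

$$\begin{aligned}t^{1-R}\dot V={}&-R\,\mathcal D_f(x^*,x)-\vartheta(2-R)\chi^2\mathcal D_h(x^*,x)\\&-\frac{3-C}{3-a}\chi^2\bigl[(1+a)\mathcal D_h(x,z)-(1-a)\mathcal D_h(z,x)\bigr].\end{aligned}$$

All three terms are nonpositive. $\square$

**Remark 2.** This proof uses neither the uniqueness of the minimizer nor the upper bound on $\nabla^2h$.

## 4. Lower Bounds using Energy Exchange

This section shows that the loss caused by asymmetry in Theorem 1 actually occurs.

**Theorem 3.** Let $C,\lambda,m,t_0>0$ and $K>1$. Suppose $R:=R(a_K)<\min\{2,2C/3\}$, and let $r>R$. Then there exist

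- a dimension $n$ and $h\in C^\infty(\mathbb R^n)$ with $K^{-1/2}I\preceq\nabla^2h\preceq K^{1/2}I$,
- a strongly convex function $f:\mathbb R^n\to\mathbb R$ with a Lipschitz gradient, and
- a solution of Eq. (4) on $[t_0,+\infty)$

such that $f(x(t))-f(x^*)\ge t^{-r}$ for all sufficiently large $t$. If $R<0$, then $f$ can also be chosen in $C^\infty(\mathbb R^n)$.

The proof occupies the rest of the section. It starts from a planar oscillator whose energy decays at nearly the slowest possible rate in one particular state. Most of the energy is then assigned, at each time, to rescaled copies that are near this state. The transfers require almost no net work, and a small perturbation of the objective function carries them out exactly.

The constants are fixed in advance. By Eq. (5), the hypothesis implies $C<3m$ and $R<2m$. For $a_0\in(0,a_K)$ and $b\in(-1,1)$, put

$$r_0=\frac{2(C-ma_0)}{2+b-a_0}.$$

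Let $a_0\to a_K$, with $b\to1$ if $R\ge0$ and $b\to-1$ if $R<0$. Then $r_0\to R$, and $r_0>0$ in the first case. Hence $a_0$, $b$, and $r_-<r_0<r_+$ can be chosen so that

$$0\notin[r_-,r_+],\qquad r_+<\min\{r,2m\},\qquad r_+<0\ \text{ if }R<0. \tag{10}$$

Next, fix

$$k=\tfrac12\min\{1,m,|r_+|\},\qquad\text{an integer }d>4/k,\qquad\gamma=2/d.$$

Thus $2\gamma<k$. Finally, put $\omega_0=1$ and choose $\omega_1,\dots,\omega_d\in[1,2]$ such that

$$\max_{1\le j\le d}\operatorname{dist}(l\omega_j,\mathbb Z)\ge\tfrac14l^{-\gamma}\qquad(l=1,2,\dots). \tag{11}$$

Such a choice exists. For a given $l$, the vectors violating the inequality have measure $2^{-d}l^{-2}$, and these measures sum to less than one.

### 4.1. Planar Oscillators

For $\Lambda>1$, a *profile* is a function $\phi\in C^1[0,\infty)\cap C^\infty(0,\infty)$ such that $\phi(\Lambda u)=\Lambda^2\phi(u)$ and $\phi''$ lies between two positive constants. In particular, $\phi(0)=\phi'(0)=0$. The following lemma is proved in Appendix A.

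**Lemma 2.** Let $Q>1$ and $|s|<a_Q$. For every sufficiently large $\Lambda$, there is a profile $\phi$ with

$$Q^{-1/2}\le\phi''\le Q^{1/2},\qquad\phi'(u)=u\ \text{ near }u=1,\qquad\phi(1)=\frac{1+s}{2}.$$

Let $\phi$ be given by Lemma 2 for $(Q,s)=(K,a_0)$. Let $\psi$ be given by Lemma 2 for $s=b$ and a sufficiently large $Q$, with the same $\Lambda$. The profiles $\phi$ and $\psi$ will generate $h$ and $f$, respectively.

A *circular state* of a pair of profiles $(\psi,\phi)$ is a triple of positive numbers $(\rho,\sigma,\chi)$ satisfying

$$\rho\psi'(\rho)=\chi^2\sigma\phi'(\sigma)=:S. \tag{12}$$

This is the leading-order balance of forces when $x$ and $z$ rotate with radii $\rho$ and $\sigma$. By analogy with Lemma 1, the energy and the loss of the state are defined as

$$\mathcal E=\psi(\rho)+\chi^2[\sigma\phi'(\sigma)-\phi(\sigma)],\qquad L=(C-m)S+2m\chi^2[\sigma\phi'(\sigma)-\phi(\sigma)]. \tag{13}$$

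For fixed $\chi$, the quantities $\rho$, $\sigma$, and $\mathcal E$ are smooth functions of $S$ with positive derivatives, and each ranges over $(0,\infty)$. The circular states are therefore smoothly parametrized by

$$q=\bigl(\log\mathcal E,\ \log(\mathcal E/\chi^2)\bigr)\in\mathbb R^2.$$

The maps $(\rho,\sigma,\chi)\mapsto(\Lambda\rho,\sigma,\Lambda\chi)$ and $(\rho,\sigma,\chi)\mapsto(\rho,\Lambda\sigma,\chi/\Lambda)$ preserve Eq. (12). They show that

$$\rho/\sqrt{\mathcal E},\qquad\chi\sigma/\sqrt{\mathcal E},\qquad\Gamma(q):=L/\mathcal E$$

have the period $\ell=2\log\Lambda$ in each coordinate of $q$. Such functions are called *periodic* below. Three properties are needed.

1. For the chosen pair, the state $(1,1,1)$ has $\mathcal E=(2+b-a_0)/2$ and $L=C-ma_0$. Hence $\Gamma(q_*)=r_0$ at some point $q_*$.
2. For $s_1,s_2>0$, replacing the pair by $(s_1^{-2}\psi(s_1\cdot),\,s_2^{-2}\phi(s_2\cdot))$ replaces $\Gamma(q)$ by $\Gamma(q+(2\log s_1,2\log s_2))$. Indeed, a state $(\rho,\sigma,\chi)$ of the new pair corresponds to the state $(s_1\rho,s_2\sigma,s_1\chi/s_2)$ of the old one. Every translate of $\Gamma$ is thus available with unchanged bounds on the second derivatives.
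3. The quadratic pair $(\omega^2u^2/2,\,u^2/2)$ has $\Gamma=C$, $\chi\sigma/\rho=\omega$, and $\rho=\sqrt{\mathcal E}/\omega$.

### 4.2. Allocation of Energy

Write $\mathbf 1=(1,1)$. If the total energy has the coordinate $q$, a block holding the fraction $w$ of it has the coordinate $q+(\log w)\mathbf 1$.

**Lemma 3.** There are finitely many pairs $(\psi_j,\phi_j)$, with associated functions $\Gamma_j$, and smooth positive periodic weights $w_j$ with $\sum_jw_j=1$, such that the following hold.

- For $0\le j\le d$, the pair is $(\omega_j^2u^2/2,\,u^2/2)$ and $w_j$ is constant.
- The other pairs are rescalings of $(\psi,\phi)$.
- For every $q\in\mathbb R^2$,
$$\bar\Gamma(q):=\sum_jw_j(q)\,\Gamma_j\bigl(q+(\log w_j(q))\mathbf 1\bigr)\in[r_-,r_+].$$

*Proof.* Let $\beta$ be a smooth positive periodic function with mean $\bar\beta$. Choose it equal to one on a small square centered at the origin, with nearly all of its mass in a period cell lying on that square. Since $\Gamma$ is bounded and continuous and $\Gamma(q_*)=r_0$, this can be done so that

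$$I:=\frac{1}{\ell^2\bar\beta}\int_{[0,\ell]^2}\beta(u)\,\Gamma\bigl(q_*+u+(\log\beta(u))\mathbf 1\bigr)\,\mathrm du\in(r_-,r_+).$$

For an integer $N>d+1$, let $q_j$ $(d<j\le d+N^2)$ enumerate the grid $(\ell/N)\{0,\dots,N-1\}^2$. Set $w_j=1/N$ for $j\le d$. For $j>d$, choose the weights and the rescalings so that

$$w_j(q)=\Bigl(1-\frac{d+1}{N}\Bigr)\frac{\beta(q+q_j)}{\sum_{l>d}\beta(q+q_l)},\qquad\Gamma_j(q)=\Gamma\bigl(q_*+q+q_j+\log(N^2\bar\beta)\mathbf 1\bigr).$$

As $N\to\infty$, one has $w_j(q)=(1+o(1))\beta(q+q_j)/(N^2\bar\beta)$, uniformly in $q$ and $j>d$. Up to a uniform error $o(1)$, the terms of $\bar\Gamma(q)$ with $j>d$ therefore form a Riemann sum for $I$ on the grid shifted by $q$. The other terms sum to $(d+1)C/N$. Thus $\bar\Gamma\to I$ uniformly, and a sufficiently large $N$ proves the lemma. $\square$

In the rest of this section, $E(t)$ denotes the solution on $[1,\infty)$ of

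$$t\dot E=-\bar\Gamma(q(t))E,\qquad E(1)=1,\qquad q(t)=\bigl(\log E,\ \log(E/\chi^2)\bigr), \tag{14}$$

and $A=\sqrt E$. Then $E\ge t^{-r_+}$. By Eq. (10), $A$ tends monotonically to zero or to infinity, and $A/\chi\to\infty$.

In the time $\log t$, the point $q$ follows the smooth periodic vector field $(-\bar\Gamma,\,2m-\bar\Gamma)$. Every smooth periodic function of $q(t)$ consequently belongs to $\mathcal S$.

Let $(\rho_j(t),\sigma_j(t),\chi(t))$ be the circular state of the $j$th pair with energy $E_j=w_j(q(t))E$. Let $S_j$ and $L_j$ be its quantities in Eqs. (12) and (13). Then

$$(\rho_j/A)^{\pm1},\quad(\chi\sigma_j/A)^{\pm1},\quad t\dot A/A\ \in\mathcal S. \tag{15}$$

In particular, $\sigma_j\to\infty$. Since $\sum_jL_j=\bar\Gamma E$, Eq. (14) states that

$$\sum_j\Bigl(\dot E_j+\frac{L_j}{t}\Bigr)=0. \tag{16}$$

### 4.3. Trajectory and Its Defect

Each $\phi_j$ satisfies $\phi_j'(u)=u$ near some point $u_j>0$. Define $\tilde\phi_j$ by $\tilde\phi_j(0)=0$, with derivative $u$ on $[0,u_j]$ and $\phi_j'(u)$ on $[u_j,\infty)$. For $y=(y_j)_j$ with $y_j\in\mathbb C$, set

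$$h(y)=\sum_j\tilde\phi_j(|y_j|),\qquad f_0(y)=\sum_j\psi_j(|y_j|).$$

The function $h$ is $C^\infty$. Its Hessian eigenvalues are $\tilde\phi_j''(|y_j|)$ and $\tilde\phi_j'(|y_j|)/|y_j|$, which lie in $[K^{-1/2},K^{1/2}]$. In the same way, $f_0$ is strongly convex, has a Lipschitz gradient, and is minimized at zero.

The trajectory is prescribed as

$$x_j(t)=\rho_j(t)\mathrm e^{\mathrm i\theta_j(t)},\qquad\dot\theta_j=\frac{\chi\sigma_j}{\rho_j}\in\mathcal S,\qquad z=x+\frac{\dot x}{\chi},$$

with $\theta_j(t)=\omega_jt$ for $j\le d$. It solves Eq. (4) for $f=f_0+v$ exactly when $\nabla v(x(t))$ equals the defect

$$\Delta(t)=-\chi\Bigl[\frac{\mathrm d}{\mathrm dt}\nabla h(z)+\kappa\bigl(\nabla h(z)-\nabla h(x)\bigr)\Bigr]-\nabla f_0(x).$$

**Lemma 4.** The defect satisfies $\Delta_j\mathrm e^{-\mathrm i\theta_j}\in At^{-k}\mathcal S$. Moreover, $\langle\Delta,\dot x\rangle$ has a primitive $W$ with $W,\dot W,\ddot W=\mathcal O(A^2t^{-k})$.

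*Proof.* The index $j$ is omitted in calculations within one block. The functions $\chi$, $1/t$, and $\kappa$ belong to $t^{-k}\mathcal S$. By Eq. (15),

$$z=\sigma(\mathrm i+u)\mathrm e^{\mathrm i\theta},\qquad u=\frac{\chi\rho+\dot\rho}{\chi\sigma}\in t^{-k}\mathcal S.$$

Let $M(s)=\mathrm e^{-s}\tilde\phi'(\mathrm e^s)$. This smooth positive function is constant on a left half-line and periodic on a right half-line. Hence $\log M$ and all of its derivatives are bounded. The blocks of the gradients are

$$\nabla h(x)=M(\log\rho)\rho\,\mathrm e^{\mathrm i\theta},\qquad\nabla h(z)=\tilde P(\mathrm i+u)\mathrm e^{\mathrm i\theta},\qquad\tilde P=\sigma M\bigl(\log\sigma+\tfrac12\log(1+u^2)\bigr).$$

For large $t$, the quantity $P:=\phi'(\sigma)$ equals $\sigma M(\log\sigma)$. Writing the increment of $\log M$ as an integral of its derivative gives

$$\log(\tilde P/P)\in t^{-k}\mathcal S.$$

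Also, $\chi P\in A\mathcal S$ and $t\dot P/P\in\mathcal S$.

Eq. (12) gives $\psi'(\rho)=\chi\dot\theta P$, and the definition of $u$ gives $\dot\theta u=\chi+\dot\rho/\rho$. Substitution yields

$$\begin{aligned}\operatorname{Re}(\Delta\mathrm e^{-\mathrm i\theta})&=\chi\dot\theta(\tilde P-P)-\chi\frac{\mathrm d}{\mathrm dt}(\tilde Pu)-\chi\kappa\bigl[\tilde Pu-M(\log\rho)\rho\bigr]\in At^{-k}\mathcal S,\\ \operatorname{Im}(\Delta\mathrm e^{-\mathrm i\theta})&=-\chi\tilde P\Bigl[\frac{\mathrm d}{\mathrm dt}\log(\tilde P\rho)+\frac{C-m}{t}\Bigr]\in At^{-1}\mathcal S.\end{aligned}$$

This proves the first claim.

Since $\dot x_j=(\dot\rho_j+\mathrm i\chi\sigma_j)\mathrm e^{\mathrm i\theta_j}$ and $S_j=\chi^2\sigma_jP_j$, the product $\langle\Delta_j,\dot x_j\rangle$ differs by an element of $A^2t^{-1-k}\mathcal S$ from

$$-S_j\Bigl[\frac{\dot P_j}{P_j}+\frac{\dot\rho_j}{\rho_j}+\frac{C-m}{t}\Bigr]=-\Bigl(\dot E_j+\frac{L_j}{t}\Bigr).$$

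The equality follows by differentiating the energy in Eq. (13). By Eq. (16), these leading terms sum to zero. Hence

$$\langle\Delta,\dot x\rangle\in A^2t^{-1-k}\mathcal S.$$

Finally, put $B=A^2t^{-k}$, so that $t\dot B=-(\bar\Gamma+k)B$. By the choice of $k$, the factor $\bar\Gamma+k$ has a fixed sign and is bounded away from zero. Thus $|\langle\Delta,\dot x\rangle|\le c|\dot B|$. If $B$ decreases, integrate from infinity. If $B$ increases, integrate from a fixed time. In both cases $|W|\le cB$, and the bounds on $\dot W$ and $\ddot W$ follow from the last display. $\square$

### 4.4. Objective Function

It remains to realize the defect as the gradient of a time-independent function with a small Hessian.

**Lemma 5.** For every $\varepsilon>0$, there is $v\in C^1(\mathbb R^n)\cap C^\infty(\mathbb R^n\setminus\{0\})$ such that $\nabla v$ is $\varepsilon$-Lipschitz, $\nabla v(0)=0$, and $\nabla v(x(t))=\Delta(t)$ for all large $t$. If $r_+<0$, then $v$ vanishes near the origin.

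*Proof.* *Separation.* Let $\tau\ge1$ and $\tau'=\tau+2\pi l$ with an integer $l\ge1$. Put $A_*=\max\{A(\tau),A(\tau')\}$. For $j\le d$, the radius $\rho_j$ is a constant multiple of $A$.

If $l\le\tau$, Eq. (11) provides a block $j\le d$ in which the angle between $x_j(\tau)$ and $x_j(\tau')$ is at least $(\pi/2)\tau^{-\gamma}$. If $l>\tau$, then $\tau'>2\tau$. In that case Eq. (14) shows that the ratio of the smaller to the larger of $A(\tau)$ and $A(\tau')$ is at most $2^{-\min\{|r_-|,|r_+|\}/2}<1$. In both cases,

$$|x(\tau)-x(\tau')|\ge c_1A_*\tau^{-\gamma}$$

for a constant $c_1>0$. Choose $c_2>0$ so small that $\varrho(\tau)=c_2A(\tau)\tau^{-\gamma}$ satisfies

$$\varrho(\tau)\le\tfrac12\rho_0(\tau),\qquad\varrho(\tau)+\varrho(\tau')<|x(\tau)-x(\tau')| \tag{17}$$

for all such $\tau$ and $\tau'$.

*Definition.* Let $\Theta$ be a smooth function equal to one on $(-\infty,1/2]$ and to zero on $[1,\infty)$. For large $T$ and $y_0\ne0$, define

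$$v(y)=\sum_{\substack{\tau>T\\ \tau\equiv\arg y_0\ (\mathrm{mod}\ 2\pi)}}\bigl[1-\Theta(\tau-T)\bigr]\,\Theta\!\left(\frac{|y-x(\tau)|^2}{\varrho(\tau)^2}\right)\bigl[W(\tau)+\langle\Delta(\tau),y-x(\tau)\rangle\bigr].$$

Set $v(y)=0$ if $y_0=0$.

Locally, each $\tau$ in the sum is a smooth branch of $\arg y_0$. By Eq. (17), different branches have disjoint supports. On the support of a term, both $|y|$ and $|y_0|$ lie between constant multiples of $A(\tau)$. Since $A$ tends to zero or to infinity, the sum is locally finite away from the origin. It also vanishes near every $y\ne0$ with $y_0=0$. Hence $v$ is smooth on $\mathbb R^n\setminus\{0\}$. If $r_+<0$, then $A\ge1$, and $v$ vanishes near the origin.

*Derivatives.* The following bounds hold on the support of one term, with constants independent of $T$. For $l=1,2$, one has $|\nabla^l\tau|\le cA^{-l}$. In addition, $\dot x,\ddot x=\mathcal O(A)$ and $\dot\varrho,\ddot\varrho=\mathcal O(\varrho)$. The $l$th derivatives in $y$ of the two cutoff factors are therefore $\mathcal O(\varrho^{-l})$.

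By Lemma 4, $\Delta,\dot\Delta,\ddot\Delta=\mathcal O(A\tau^{-k})$, and the $l$th derivative of the last factor is $\mathcal O(A^{2-l}\tau^{-k})$ for $l=0,1,2$. Consequently,

$$|\nabla^lv(y)|\le cA^2\tau^{-k}\varrho^{-l}\le c\,T^{2\gamma-k}|y|^{2-l}\qquad(l=0,1,2).$$

Thus $v\in C^1(\mathbb R^n)$ and $\nabla v(0)=0$. Since $2\gamma<k$, the gradient is $\varepsilon$-Lipschitz when $T$ is large.

*Gradient on the trajectory.* Let $t>T+1$. Near $y=x(t)$, only the branch with $\tau(x(t))=t$ contributes, and both of its cutoff factors equal one. Hence

$$\nabla v(x(t))=\Delta(t)+\bigl[\dot W(t)-\langle\Delta(t),\dot x(t)\rangle\bigr]\nabla\tau=\Delta(t).\qquad\square$$

*Proof of Theorem 3.* Apply Lemma 5 with $\varepsilon$ smaller than the strong convexity constant of $f_0$, and set $f=f_0+v$. This function is strongly convex, has a Lipschitz gradient, and is minimized at $x^*=0$. The prescribed curve solves Eq. (4) for all large $t$.

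In the variables $(x,\nabla h(z))$, the right side of Eq. (4) is globally Lipschitz, uniformly on compact subintervals of $(0,\infty)$. The tail of the curve therefore extends to a solution on $[t_0,\infty)$. For all large $t$,

$$f(x(t))-f(0)\ge c|x(t)|^2\ge cE(t)\ge ct^{-r_+}\ge t^{-r}.$$

If $R<0$, then $r_+<0$ and every $\rho_j$ tends to infinity. Each nonquadratic $\psi_j$ can then be made quadratic near zero, as was done for $\phi_j$. This does not change $\nabla f_0$ on the tail of the curve. Both $f_0$ and $v$ are then $C^\infty$. $\square$

## 5. Comparison with Convergence Rates in Existing Study [6]

For fixed $C,\lambda,m$, and $K$, the *worst-case exponent* is the supremum of those $r$ for which $f(x(t))-f(x^*)=\mathcal O(t^{-r})$ holds for every instance of Assumption 1 in every finite dimension. The implied constant may depend on the instance.

**Corollary 1.** The worst-case exponent is $R(a_K)$. If $K$ is unrestricted and $a(h)\le a<1$ is imposed instead, the worst-case exponent is $R(a)$.

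*Proof.* Choose $K$ with $a_K=a$ in the second statement. By Eq. (2) and Theorem 1, it suffices to show that no exponent above $R=R(a_K)$ is valid for this $K$. If $R<\min\{2,2C/3\}$, this follows from Theorem 3.

The other cases follow from known examples for Eq. (1). By [3, Proposition 4.3], for $f(x)=|x|^s$ with $1<s\le2$, some solution satisfies

$$\limsup_{t\to\infty}t^{2sC/(s+2)}f(x(t))>0.$$

Letting $s\downarrow1$ excludes exponents above $2C/3$. If $R=2$, then $C\ge3$. For $0<s<1$, the curve $x(t)=t^{-s}$ solves Eq. (1) with

$$f(x)=\frac{s(C-1-s)}{2+2/s}|x|^{2+2/s}.$$

Its error is a constant multiple of $t^{-2-2s}$, and letting $s\downarrow0$ excludes exponents above two. $\square$

**Corollary 2.** Under Assumption 1 with a fixed $K>1$, the following hold for every $\lambda>0$.

1. If $m=1$ and $C<3$, the worst-case exponent is strictly less than $2C/3$. As $K\to\infty$, it tends to $C-1$ if $C\ge1$ and to $-\infty$ if $C<1$.
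2. Every trajectory $x(t)$ converges to $x^*$ if $C>ma_K$ and is bounded if $C=ma_K$. If $C<ma_K$, then $|x(t)|\to\infty$ for some instance with $h,f\in C^\infty$ and $f$ strongly convex with a Lipschitz gradient.
3. If $C\le3$, the worst-case exponent equals $2C/3$ if and only if $m\le C/3$.

*Proof.* The first and third items follow from Corollary 1 and Eq. (5). The second follows from Theorem 1 and from Theorem 3 with $R<r<0$. $\square$

**Remark 3.** The first item shows how far the two Lyapunov analyses of [6] can be improved for the scaling $\lambda/t$. The exponent $2C/3$ does not survive on any class of generators with $K>1$, however close $K$ is to one. For $1<C<3$, the exponent $C-1$ is the best one valid for all strongly convex generators. Neither a different Lyapunov function nor a different $\lambda$ can change these conclusions. The third item shows that a slower decay of $\mathrm e^{\alpha(t)}$ does recover the exponent $2C/3$ under Assumption 1.

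## 6. Concluding Remarks

This paper determined the worst-case exponent of the unified Euler–Lagrange system for the power-law parameters (3) under Assumption 1. Asymmetry of the Bregman divergence lets the time variation of $\alpha(t)$ supply energy to the system. This energy can slow the convergence or exceed the loss due to damping.

The results concern continuous time. The dimension and the condition number of $f$ in Theorem 3 depend on how close $r$ is to $R$, and the initial velocity is not required to vanish. The exponent in a prescribed dimension, the exponent for trajectories started at rest, and convergence at the threshold $C=ma_K$ are not determined here.

## Appendix A. Construction of Profiles

This appendix proves Lemma 2. The tent function

$$g_*(u)=\min\bigl\{(Q^{1/2}-1)u,\ (1-Q^{-1/2})(1-u)\bigr\}\qquad(0\le u\le1),$$

extended by zero, has slopes in $[Q^{-1/2}-1,\,Q^{1/2}-1]$ and integral $a_Q/2$. The function $-g_*(1-u)$ has slopes in the same interval and integral $-a_Q/2$.

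Take the first function if $s\ge0$ and the second otherwise. Shrink its graph slightly about the point $(1/2,0)$, mollify it, and multiply it by a suitable constant in $[0,1]$. These operations preserve the slope bounds. Since $|s|<a_Q$, they produce $g\in C_c^\infty(0,1)$ with $\int g=s/2$.

For any $\Lambda$ with $\operatorname{supp}g\subset(1/\Lambda,1)$, define $\phi(0)=0$ and

$$\phi'(u)=u+(1-\Lambda^{-2})\sum_{l\in\mathbb Z}\Lambda^lg(\Lambda^{-l}u).$$

The $l$th term has compact support in $(\Lambda^{l-1},\Lambda^l)$. Hence $Q^{-1/2}\le\phi''\le Q^{1/2}$, and $\phi'(u)=u$ near $u=1$. Shifting the index gives $\phi(\Lambda u)=\Lambda^2\phi(u)$. Finally,

$$\phi(1)=\frac12+(1-\Lambda^{-2})\sum_{l\le0}\Lambda^{2l}\,\frac s2=\frac{1+s}{2}.\qquad\square$$
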